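\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathds 1}

\title{The Mean/Max Test is Uniformly Most Powerful}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tests on the tail index of a Generalized Pareto distribution are usually required to be scale-free. Under this restriction, Rochet and Serra proved that the ratio of the sample mean to the sample maximum gives the best test of a uniform against an exponential distribution. In this paper, we remove the restriction: at every level and every sample size $n\geq 2$, the mean/max test is the unique uniformly most powerful test among all tests. The null hypothesis can be enlarged to a nonparametric class, and we determine all the alternatives against which the test is optimal at every level. For $n\geq 3$, we prove that no other ordered pair of tail indices admits a uniformly most powerful test, at any level. As an application, we obtain optimality results for excesses over a random threshold under the von Mises condition.
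\end{abstract}

\section{Introduction}

In extreme value analysis, the excesses over a high threshold are described by a Generalized Pareto Distribution (GPD) with a tail index $k$ and an unknown scale. The form of the density changes at $k=1$, the uniform distribution, and at $k=0$, the exponential distribution. Choosing between these two is a problem of separate families in the sense of Cox \cite{cox}.\\

Optimal tests for separate families are generally sought within a restricted class, either invariant tests (see \cite{uthoff} and \cite[Section 4]{lehmann06}) or similar tests obtained by conditioning \cite{pace}. Along the first line, Rochet and Serra \cite[Theorem 2.1]{rs} proved that the most powerful \emph{scale-free} test of uniform against exponential distributions rejects for small values of the mean/max statistic $\tau_n$. They motivate the restriction by stating that no uniformly most powerful (UMP) test exists. The same ratio has been used to test domains of attraction \cite{neves} and the index of the GPD \cite{akp}. To our knowledge, the only optimality property available among all tests is the maximin property given by the Hunt-Stein theorem, which does not exclude that another test is better at some scales.\\

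In this paper, we show that a UMP test does exist: it is the mean/max test, and it is unique. We then prove that this situation is exceptional. For $n\geq3$, a UMP test of a tail index $k_0$ against another one $k_1$ exists if and only if $(k_0,k_1)=(1,0)$. Finally, the optimality persists when the threshold is an order statistic, and it holds asymptotically against every distribution that satisfies the von Mises condition for the Gumbel domain.\\

Some of our tools are classical. The method of least favorable distributions is that of Lehmann and Stein \cite{ls}, who found in the normal model that standard tests are sometimes, but not always, optimal among all tests. The duality behind it is studied in \cite{lehmann52,kw}. The comparison of samples through star-shaped transformations goes back to Barlow and Proschan \cite{bp}; see \cite{akp} for monotonicity results of this kind in the GPD. Optimal inference from a fixed number of extreme order statistics is developed in \cite{mw}.\\

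Section \ref{sec:test} contains the main theorem. The other pairs of tail indices are treated in Section \ref{sec:gpd}, and random thresholds in Section \ref{sec:appli}. The lemmas needed for the non-existence result are proved in the Appendix.

\section{Optimal test between uniform and exponential tail distributions}\label{sec:test}

Let $X=(X_1,\dots,X_n)$ take values in $\mathcal X=(0,\infty)^n$, with $n\geq2$, and put
$$ M=\max_i X_i,\qquad \tau_n=\tau_n(X)=\frac{X_1+\dots+X_n}{nM}. $$
A test is any Borel function $\psi:\mathcal X\to[0,1]$. It has level $\alpha\in(0,1)$ on a hypothesis if $\E\psi\leq\alpha$ under each of its members, and it is scale-free if $\psi(tx)=\psi(x)$ for all $t>0$. Integrals with no indicated measure are Lebesgue integrals over $\mathcal X$. We consider two hypotheses on an iid sample:\vspace{0.2cm}

$\mathcal H_0$: the distribution is uniform on $[0,\theta]$ for some $\theta>0$;\vspace{0.1cm}

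$\mathcal H_1$: the distribution is exponential with some rate $\lambda>0$.\vspace{0.2cm}

\noindent The joint densities are $\theta^{-n}\one\{M\leq\theta\}$ and $q_\lambda=\lambda^ne^{-\lambda nM\tau_n}$. Under $\mathcal H_0$ and given $M$, the other observations are iid uniform on $[0,M]$. Hence $\tau_n$ is independent of $M$, and $n\tau_n-1$ is a sum of $n-1$ independent standard uniform variables. The $\alpha$-quantile $c_\alpha$ of $\tau_n$ under $\mathcal H_0$ therefore runs through $(1/n,1)$ as $\alpha$ runs through $(0,1)$, and it tends to $1/2$ as $n\to\infty$. The mean/max test is
$$ \Phi_\alpha=\one\{\tau_n\leq c_\alpha\}. $$

We also consider two larger hypotheses on an iid sample with continuous distribution function $F$, where $F(0)=0$:\vspace{0.2cm}

$\mathcal H_0^*$: $F$ has a finite right endpoint $\omega$ and $F(x)/x$ is non-decreasing on $(0,\omega]$;\vspace{0.1cm}

$\mathcal H_1^*$: $F<1$ and $-\log(1-F(x))/x$ is non-increasing on $(0,\infty)$.\vspace{0.2cm}

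\noindent The first contains all non-decreasing densities on an interval $(0,\omega)$, and so every GPD with $k\geq1$. The second contains every GPD with $k\leq0$. If $V$ is non-decreasing and positive at the observations, comparing $V(X_i)/V(M)$ with $X_i/M$ shows that
\begin{equation}\label{star}
\tau_n\big(V(X_1),\dots,V(X_n)\big)\leq\tau_n(X)\quad\text{if $V(x)/x$ is non-decreasing on $(0,M]$.}
\end{equation}
The inequality is reversed if $V(x)/x$ is non-increasing.

\begin{theorem}\label{main}
Let $n\geq2$.
\begin{itemize}
\item[(i)] Let $\psi$ be any test of level $\alpha$ on $\mathcal H_0$ that is not almost everywhere equal to $\Phi_\alpha$. Then
$$ \int\psi\,q_\lambda<\int\Phi_\alpha\,q_\lambda\quad\text{for every }\lambda>0. $$
\item[(ii)] The test $\Phi_\alpha$ has level $\alpha$ on $\mathcal H_0^*$. Thus, up to null sets, it is the unique UMP test of level $\alpha$ against $\mathcal H_1$ for any null hypothesis between $\mathcal H_0$ and $\mathcal H_0^*$.
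\item[(iii)] Let $q$ be any probability density on $\mathcal X$. The test $\Phi_\alpha$ is most powerful for $\mathcal H_0$ against $q$ at every level $\alpha$ if and only if $q=G(M,\tau_n)$ almost everywhere, for some $G:(0,\infty)\times(1/n,1)\to[0,\infty)$ that is non-increasing in each argument.
\end{itemize}
\end{theorem}

\noindent\textit{Proof.} (i) Give $\theta$ the Gamma distribution with shape $n+1$ and rate $\rho$. The resulting mixture of uniform samples has density
\begin{equation}\label{mix}
r_\rho=\int_M^\infty\theta^{-n}\,\frac{\rho^{n+1}\theta^ne^{-\rho\theta}}{n!}\,d\theta=\frac{\rho^n}{n!}\,e^{-\rho M}.
\end{equation}
Consequently, $\int\psi\,r_\rho\leq\alpha=\int\Phi_\alpha r_\rho$. For any $c>0$, the choice $\rho=\lambda nc$ gives
\begin{equation}\label{lr}
\frac{q_\lambda}{r_\rho}=\frac{n!}{(nc)^n}\,\exp\big(\lambda nM(c-\tau_n)\big).
\end{equation}
Take $c=c_\alpha$ and $K=n!/(nc_\alpha)^n$. Although the ratio \eqref{lr} is not scale-free, $q_\lambda-Kr_\rho$ has the sign of $c_\alpha-\tau_n$. Therefore
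\begin{equation}\label{gap}
\int(\Phi_\alpha-\psi)\,q_\lambda=\int|\Phi_\alpha-\psi|\,|q_\lambda-Kr_\rho|+K\Big(\alpha-\int\psi\,r_\rho\Big).
\end{equation}
The last term is non-negative. The first term on the right is positive because $\{\tau_n=c_\alpha\}$ is a null set.\\

(ii) Apply \eqref{star} with $V=F$. The variables $F(X_i)$ are uniform, so $\mathbb P(\tau_n\leq c_\alpha)\leq\alpha$.\\

(iii) Suppose that $q=G(M,\tau_n)$ and let $w=G(M,c_\alpha)$. Then $q\geq w$ where $\Phi_\alpha=1$, and $q\leq w$ where $\Phi_\alpha=0$. For $y>0$, the set $\{w>y\}$ is, up to a null set, a cube $\{M\leq\theta_y\}$, possibly empty. We have $\theta_y<\infty$, since otherwise $q>y$ on a cone of infinite volume. If $\psi$ has level $\alpha$ on $\mathcal H_0$, it follows that
$$ \int\psi\,w=\int_0^\infty\Big(\int\psi\,\one\{M\leq\theta_y\}\Big)dy\leq\int_0^\infty\alpha\,\theta_y^n\,dy=\int\Phi_\alpha w\leq1. $$
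Integrating $(\Phi_\alpha-\psi)q\geq(\Phi_\alpha-\psi)w$ gives $\int\psi\,q\leq\int\Phi_\alpha q$.

Conversely, suppose that every $\Phi_\alpha$ is most powerful against $q$. For $m>0$ and $c\in(1/n,1)$, let $G(m,c)$ be the essential infimum of $q$ on $\{M\leq m,\ \tau_n\leq c\}$. It is finite and non-increasing in each argument. We claim that
\begin{equation}\label{exch}
q\leq G(m,c)\quad\text{almost everywhere on }\{M>m,\ \tau_n>c\}.
\end{equation}
If not, there are a number $y$ and two sets of the same finite positive volume
$$ A\subset\{M\leq m,\ \tau_n\leq c,\ q<y\},\qquad B\subset\{M>m,\ \tau_n>c,\ q>y\}. $$
Write $c=c_\alpha$. Any cube $\{M\leq\theta\}$ that meets $B$ contains $A$, so the test $\Phi_\alpha-\one_A+\one_B$ has level $\alpha$. It is strictly more powerful than $\Phi_\alpha$, a contradiction.

By \eqref{exch} and the definition of $G$, almost every point satisfies $G(m',c')\leq q\leq G(m,c)$ for all rationals $0<m<M<m'$ and $1/n<c<\tau_n<c'<1$. At such a point, $q=G(M,\tau_n)$ provided that $G$ is continuous at $(M,\tau_n)$. By monotonicity, $G$ is continuous at a point as soon as it is continuous there along the line of slope one. Each such line carries at most countably many discontinuities, so $G$ is continuous almost everywhere. This is enough because $(M,\tau_n)$ has a density under each member of $\mathcal H_0$. \qed\\

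Part (iii) covers right-truncated exponential samples, and every joint density that is a non-increasing function of $\sum_iX_i$. It also covers, for $n=2$, iid samples from any non-increasing density $f$, since then $q=f(M)f((2\tau_2-1)M)$. For the whole alternative $\mathcal H_1^*$, we obtain the following.

\begin{corollary}\label{maximin}
Among tests of level $\alpha$ on $\mathcal H_0^*$, the largest possible value of the minimal power over $\mathcal H_1^*$ is
$$ \pi_n(\alpha)=\sum_{j=1}^n(-1)^{j-1}\binom nj\Big(1-\frac j{nc_\alpha}\Big)_+^{n-1}. $$
It is attained by $\Phi_\alpha$, and any test that attains it equals $\Phi_\alpha$ almost everywhere. The same holds for testing $k\geq1$ against $k\leq0$ in the GPD model.
\end{corollary}

\noindent\textit{Proof.} For an exponential sample, Fisher's formula \cite{fisher} reads $\mathbb P(M/\sum_iX_i\geq g)=\sum_{j=1}^n(-1)^{j-1}\binom nj(1-jg)_+^{n-1}$. Thus $\pi_n(\alpha)$ is the power of $\Phi_\alpha$ on $\mathcal H_1$. The reversed form of \eqref{star}, with $V=-\log(1-F)$, shows that the power is at least as large on $\mathcal H_1^*$. By Theorem \ref{main}(i), any other test has a smaller power on $\mathcal H_1$. \qed

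\section{Testing the tail index in Generalized Pareto distribution}\label{sec:gpd}

The GPD with tail index $k$ and scale $\sigma$ has density $\sigma^{-1}f_k(x/\sigma)$ on $(0,\infty)$, where
$$ f_k(x)=(1-kx)^{1/k-1}\,\one\{kx<1\}\quad(k\neq0),\qquad f_0(x)=e^{-x}. $$
A most powerful scale-free test exists for any two tail indices. One may thus ask whether Theorem \ref{main} reflects a general property of the model. The next result shows that it does not, even if the two hypotheses are merely exchanged.

\begin{theorem}\label{only}
Fix $n\geq3$, $\alpha\in(0,1)$ and two real numbers $k_0\neq k_1$. For an iid GPD sample with unknown scale, a UMP test of level $\alpha$ of $k=k_0$ against $k=k_1$ exists if and only if $(k_0,k_1)=(1,0)$. For any other pair and any $\sigma>0$, every scale-free test of level $\alpha$ is strictly less powerful at $(k_1,\sigma)$ than some other test of level $\alpha$.
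\end{theorem}

\noindent\textit{Proof.} Existence for the pair $(1,0)$ is Theorem \ref{main}. For the other pairs, Lemmas \ref{special} and \ref{general} in the Appendix show that no scale-free test is most powerful at $(k_1,1)$. Rescaling gives the same at $(k_1,\sigma)$, and also shows that the maximal power at $(k_1,\sigma)$ does not depend on $\sigma$.

By the Hunt-Stein theorem \cite[Sections 6.5 and 8.5]{lr}, for any test $\psi$ there is a scale-free test whose rejection probability on each scale family lies between the infimum and the supremum of that of $\psi$. If $\psi$ were UMP, this scale-free test would have level $\alpha$ and be most powerful at $(k_1,1)$, which is impossible. \qed\\

The condition $n\geq3$ cannot be dropped. For $n=2$, Theorem \ref{main}(iii) shows that $\Phi_\alpha$ is UMP for $k=1$ against all $k<1$, because these densities are decreasing.

\section{Application to tail detection}\label{sec:appli}

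In practice, the threshold is taken from the data. Let $Y_1,\dots,Y_N$ be iid with continuous distribution function $F$ and right endpoint $\omega\leq\infty$. For $2\leq n<N$, let $X$ consist of the excesses
$$ Y_{(N-n+i)}-Y_{(N-n)},\qquad i=1,\dots,n, $$
listed in random order. Given $Y_{(N-n)}=y$, they are iid with distribution function $F_y(x)=(F(y+x)-F(y))/(1-F(y))$.

Let $\mathcal T$ be the class of tests $\psi(X)$ that have level $\alpha$ whenever $F$ is uniform on some $[0,\theta]$. Only the unconditional level is constrained, so $\mathcal T$ contains all the tests of level $\alpha$ on $\mathcal H_0$. The test $\Phi_\alpha$ is valid more widely. Indeed, suppose that $F_y$, suitably rescaled, converges weakly to a GPD with $k\geq1$ as $y\uparrow\omega$. Since $\{\tau_n\leq c_\alpha\}$ is a closed cone of $\mathcal X$, Theorem \ref{main}(ii) gives $\limsup_N\E_F\Phi_\alpha\leq\alpha$ for fixed $n$.

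We say that $F$ satisfies the von Mises condition if $F'$ exists and is positive to the left of and near $\omega$, and $a=(1-F)/F'$ is differentiable there with $a'(y)\to0$ as $y\uparrow\omega$. This is the standard sufficient condition for the Gumbel domain of attraction. It holds for the normal, log-normal, Gamma and Weibull distributions.

\begin{theorem}\label{tail}
Fix $\alpha\in(0,1)$.
\begin{itemize}
\item[(i)] If $F$ is exponential, then $\sup_{\psi\in\mathcal T}\E_F\psi=\E_F\Phi_\alpha=\pi_n(\alpha)$ for all $N>n$.
\item[(ii)] If $F$ satisfies the von Mises condition, $n$ is fixed and $N\to\infty$, then $\sup_{\psi\in\mathcal T}\E_F\psi$ and $\E_F\Phi_\alpha$ both tend to $\pi_n(\alpha)$.
\item[(iii)] If $F$ satisfies the von Mises condition, $n\to\infty$ and $n/N\to0$, then
$$ \lim\frac1n\log\inf_{\psi\in\mathcal T}\E_F(1-\psi)=\lim\frac1n\log\E_F(1-\Phi_\alpha)=\log\frac2e. $$
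\end{itemize}
\end{theorem}

\noindent\textit{Proof.} (i) If $F$ is uniform on $[0,\theta]$, then $X$ is conditionally a uniform sample on $[0,\theta W]$, where $W=1-Y_{(N-n)}/\theta$ has the Beta$(n+1,N-n)$ distribution. Give $\theta$ the Gamma distribution with shape $N+1$ and rate $\rho$. Then $\theta W$ is Gamma with shape $n+1$ and rate $\rho$, so that $X$ has the density \eqref{mix}. Together with \eqref{gap}, this yields
\begin{equation}\label{valid}
\int\psi\,r_\rho\leq\alpha\quad\text{and}\quad\int\psi\,q_\lambda\leq\pi_n(\alpha)\qquad\text{for all }\psi\in\mathcal T\text{ and }\rho,\lambda>0.
\end{equation}
If $F$ is exponential with rate $\lambda$, then $X$ has density $q_\lambda$ and (i) follows.\\

(ii) For $\varepsilon\in(0,1)$, choose $y_\varepsilon$ such that $|a'|\leq\varepsilon$ on $[y_\varepsilon,\omega)$, and take $y$ in this interval. If $\omega<\infty$, the limit $a(\omega-)$ exists and is zero because $\int^\omega1/a=\infty$, so that $a(y)\leq\varepsilon(\omega-y)$. In all cases, for $0\leq x<1/\varepsilon$,
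$$ y+xa(y)<\omega\quad\text{and}\quad\Big|\frac{a(y+xa(y))}{a(y)}-1\Big|\leq\varepsilon x. $$
The hazard rate of $F_y$ is $1/a(y+\cdot)$. With $\lambda_y=1/a(y)$, we deduce that for every $L>0$,
\begin{equation}\label{unif}
\sup_{0<x\leq L/\lambda_y}\Big|\frac{F_y'(x)}{\lambda_ye^{-\lambda_yx}}-1\Big|\longrightarrow0\quad\text{as }y\uparrow\omega.
\end{equation}
For fixed $n$, the total variation distance between the conditional law of $X$ and $q_{\lambda_y}$ thus tends to zero. Since $Y_{(N-n)}\to\omega$ in probability, (ii) follows from \eqref{valid}.\\

(iii) For fixed $y<\omega$, the event $\{Y_{(N-n)}\leq y\}$ says that a binomial variable with parameters $N$ and $1-F(y)$ is at most $n$. Its probability is exponentially small in $N$, hence $o(e^{-Cn})$ for every $C$. It is therefore enough to bound the conditional errors uniformly over $y$ close to $\omega$.

For the upper bound, let $y\geq y_\varepsilon$ and $V=(1-(1-F_y)^\varepsilon)/\varepsilon$. We have $V(0)=0$ and, for $0<x<\omega-y$,
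$$ V''(x)=-(1-F_y(x))^\varepsilon\,\frac{\varepsilon+a'(y+x)}{a(y+x)^2}\leq0, $$
so that $V(x)/x$ is non-increasing. The variables $V(X_i)$ have conditional density $f_\varepsilon(x)\leq e^{-(1-\varepsilon)x}$. By the reversed form of \eqref{star}, and then by \eqref{lr},
$$ \mathbb P\big(\tau_n>c_\alpha\,\big|\,Y_{(N-n)}=y\big)\leq(1-\varepsilon)^{-n}\int(1-\Phi_\alpha)\,q_{1-\varepsilon}\leq(1-\varepsilon)^{-n}\frac{n!}{(nc_\alpha)^n}. $$
As $c_\alpha\to1/2$ and $\varepsilon$ is arbitrary, $\limsup\frac1n\log\E_F(1-\Phi_\alpha)\leq\log(2/e)$.

For the lower bound, put $\lambda=\lambda_y$, $\rho=\lambda n/2$ and $A=\{\lambda M\leq3,\ \tau_n\leq\frac12+\varepsilon\}$. Under $r_\rho$, the variable $\rho M$ is Gamma with shape $n$ and rate one, and $\tau_n$ has its null distribution. Hence $\int_Ar_\rho$ does not depend on $y$ and tends to one. By \eqref{lr} with $c=1/2$ and $n!\geq(n/e)^n$, we have $q_\lambda\geq(2/e)^ne^{-3\varepsilon n}r_\rho$ on $A$. By \eqref{unif}, for $y$ beyond a point that does not depend on $n$, the conditional density of $X$ is at least $e^{-\varepsilon n}q_\lambda$ on $A$. In view of \eqref{valid},
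$$ \E_F\big(1-\psi\,\big|\,Y_{(N-n)}=y\big)\geq(2/e)^ne^{-4\varepsilon n}\big(1-\alpha-o(1)\big), $$
uniformly over such $y$ and over $\psi\in\mathcal T$. Since $\varepsilon$ is arbitrary and $\Phi_\alpha\in\mathcal T$, the two bounds prove (iii). \qed

\appendix

\section{Scale-free tests in the GPD model}

Throughout, $n\geq3$, $\alpha\in(0,1)$ and $k_0\neq k_1$ are fixed, and $p_j(x)=\prod_if_{k_j}(x_i)$ for $j=0,1$. We call a test \emph{optimal} if it maximizes $\int\psi\,p_1$ among all tests of level $\alpha$ on the family $\sigma^{-n}p_0(\cdot/\sigma)$, $\sigma>0$.

\subsection{A necessary condition for optimality}

\begin{lemma}\label{dual}
If $\phi$ is optimal, there is a finite non-negative measure $\Lambda$ on $(0,\infty)$ such that
$$ D(x)=p_1(x)-\int\sigma^{-n}p_0(x/\sigma)\,d\Lambda(\sigma) $$
is non-negative almost everywhere on $\{\phi>0\}$ and non-positive almost everywhere on $\{\phi<1\}$.
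\end{lemma}

\noindent\textit{Proof.} The function $g_\psi(\sigma)=\int\psi(x)\sigma^{-n}p_0(x/\sigma)\,dx$ belongs to the space $C_b$ of bounded continuous functions on $(0,\infty)$, because dilations act continuously on $L^1$. We maximize a linear functional over the convex set of tests, subject to $\alpha-g_\psi$ lying in the positive cone of $C_b$. For $\psi=0$, this function is interior to the cone. The Lagrange multiplier theorem \cite[Section 8.3, Theorem 1]{luenberger} then provides a positive continuous linear functional $\ell$ on $C_b$ such that $\phi$ maximizes $\int\psi\,p_1-\ell(g_\psi)$ over all tests. By the Riesz theorem, $\ell$ is given by a finite non-negative measure $\Lambda$ on the functions that vanish at $0$ and $\infty$.

Let $C\subset\mathcal X$ be compact. Take $\psi=\one\{D>0\}$ on $C$ and $\psi=\phi$ elsewhere. Then $|g_\psi-g_\phi|(\sigma)\leq\int_{C/\sigma}p_0$, which vanishes at $0$ and $\infty$. Hence $\int_C(\one\{D>0\}-\phi)D\leq0$. The integrand is non-negative, so it is zero almost everywhere on $C$, and $C$ is arbitrary. \qed\\

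We index the rays of $\mathcal X$, up to permutations and ties, by
$$ \Omega=\{u:\ 0<u_1<\dots<u_n,\ u_1+\dots+u_n=1\}. $$
This is an open convex subset of a hyperplane, of dimension $n-1\geq2$, which we equip with its Lebesgue measure.

\begin{lemma}\label{rays}
Suppose that some scale-free test is optimal, and let $\Lambda$ be as in Lemma \ref{dual}. There is a set $Z\subset\Omega$ such that, for every $u\in Z$,
\begin{equation}\label{conv}
p_1(tu)=\int\sigma^{-n}p_0(tu/\sigma)\,d\Lambda(\sigma)\quad\text{for almost every }t>0.
\end{equation}
Moreover, $Z$ has positive measure or $\Omega\setminus Z$ is disconnected. In particular, $Z$ is infinite.
\end{lemma}

\noindent\textit{Proof.} We first check that $u\mapsto(t\mapsto p_j(tu))$ is continuous from $\Omega$ to $L^1(t^{n-1}dt)$. If $k_j\leq1$, this follows by dominated convergence, since $p_j(tu)\leq f_{k_j}(\delta t)^n$ when $u_1\geq\delta$. If $k_j>0$, put $\beta_j=1/k_j-1>-1$. For $s>0$,
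\begin{equation}\label{beta}
\int_0^\infty t^{s-1}p_j(tu)\,dt=(k_ju_n)^{-s}\int_0^1y^{s-1}(1-y)^{\beta_j}\prod_{i<n}\Big(1-y\frac{u_i}{u_n}\Big)^{\beta_j}dy.
\end{equation}
At $s=n$ this is finite and continuous in $u\in\Omega$, so Scheff\'e's lemma settles the case $k_j>1$.

The operator $h\mapsto\int\sigma^{-n}h(\cdot/\sigma)\,d\Lambda(\sigma)$ is bounded on $L^1(t^{n-1}dt)$. Hence $D_u:t\mapsto D(tu)$ also depends continuously on $u$. Let $\phi$ be the scale-free optimal test. It is constant on rays and $D$ is symmetric, so by Lemma \ref{dual} and Fubini's theorem, for almost every $u\in\Omega$, either $D_u\geq0$ or $D_u\leq0$ in $L^1(t^{n-1}dt)$. By continuity, this holds for every $u\in\Omega$.

Let $d(u)=\int_0^\infty D_u(t)t^{n-1}dt$ and $Z=\{d=0\}$. For $u\in Z$ we get $D_u=0$, which is \eqref{conv}. The test $\phi$ has size at most $\alpha<1$ and power at least $\alpha>0$, so neither $\{\phi<1\}$ nor $\{\phi>0\}$ is null. Thus $\{d\leq0\}$ and $\{d\geq0\}$ both have positive measure. If $Z$ is null, the continuous function $d$ takes both signs, and $\Omega\setminus Z$ is disconnected. \qed\\

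To eliminate $\Lambda$, we use the Mellin transforms
$$ T_j(u,s)=\int_0^\infty t^{s-1}p_j(tu)\,dt. $$
They are holomorphic for $\Re s>0$ if $k_j\geq0$, and for $0<\Re s<n(1-1/k_j)$ if $k_j<0$. Both domains contain the line $\Re s=n$. The function $t\mapsto p_j(tu)$ is analytic near zero. Integrating its Taylor series over a small interval $(0,\delta)$ extends $T_j(u,\cdot)$ meromorphically to the left. The only possible poles are simple and lie at $s=-m$, $m=0,1,\dots$, and the residue at $-m$ is the coefficient of $t^m$ in $p_j(tu)$.

For $u\in Z$ and $\Re s=n$, Equation \eqref{conv} gives $T_1(u,s)=T_0(u,s)\int\sigma^{s-n}d\Lambda(\sigma)$. Therefore
\begin{equation}\label{cross}
T_1(u,s)\,T_0(v,s)=T_1(v,s)\,T_0(u,s),\qquad u,v\in Z,
\end{equation}
first on this line, and then as an identity between meromorphic functions.

If $k_j\neq0$, we write $\beta_j=1/k_j-1$. For small $t$,
$$ p_j(tu)=\Pi_u(-k_jt)^{\beta_j},\qquad\Pi_u(z)=\prod_{i=1}^n(1+u_iz)=1+z+e_2z^2+\dots+e_nz^n, $$
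where $e_m=e_m(u)$ are the elementary symmetric polynomials.

\subsection{The uniform and exponential cases}

\begin{lemma}\label{special}
If $k_0$ or $k_1$ belongs to $\{0,1\}$ and $(k_0,k_1)\neq(1,0)$, then no scale-free test is optimal.
\end{lemma}

\noindent\textit{Proof.} Suppose otherwise, and let $Z$ be given by Lemma \ref{rays}. If $(k_0,k_1)=(0,1)$, then \eqref{conv} reads $\one\{tu_n<1\}=\int\sigma^{-n}e^{-t/\sigma}d\Lambda(\sigma)$. This is impossible, as the right side is either identically zero or everywhere positive.

In the remaining cases, one index $k_i$ is in $\{0,1\}$ and the other one, $k_j$, is not. Let $u,v\in Z$. If $k_i=0$, then $T_i(u,s)=\Gamma(s)$, and \eqref{cross} gives $T_j(u,\cdot)=T_j(v,\cdot)$. If $k_i=1$, then $T_i(u,s)=u_n^{-s}/s$, so that $u_n^sT_j(u,s)=v_n^sT_j(v,s)$. The residues at $s=-1$ give $(k_j-1)/u_n=(k_j-1)/v_n$. Hence $u_n=v_n$, and again $T_j(u,\cdot)=T_j(v,\cdot)$.

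Comparing all the residues, we obtain $\Pi_u^{\beta_j}=\Pi_v^{\beta_j}$ near zero. As $\beta_j\neq0$ and the coordinates are ordered, $u=v$. This contradicts the fact that $Z$ is infinite. \qed

\subsection{The other tail indices}

\begin{lemma}\label{general}
If $k_0,k_1\notin\{0,1\}$, then no scale-free test is optimal.
\end{lemma}

\noindent\textit{Proof.} Suppose otherwise, and let $Z$ be given by Lemma \ref{rays}. The numbers $\beta_0,\beta_1$ are distinct and non-zero. By the binomial series, the coefficient of $z^m$ in $\Pi_u(z)^\beta$ is $\beta\,b_m(\beta,u)$, with
\begin{align*}
b_2&=e_2+\tfrac12(\beta-1),\\
b_3&=e_3+(\beta-1)e_2+\tfrac16(\beta-1)(\beta-2),\\
b_4&=e_4+(\beta-1)\Big[e_3+\tfrac12e_2^2+\tfrac12(\beta-2)e_2+\tfrac1{24}(\beta-2)(\beta-3)\Big],
\end{align*}
where $e_4=0$ if $n=3$. Multiplying \eqref{cross} by $(s+m)^2$ and letting $s\to-m$, we find
\begin{equation}\label{coef}
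b_m(\beta_1,u)\,b_m(\beta_0,v)=b_m(\beta_1,v)\,b_m(\beta_0,u),\qquad u,v\in Z.
\end{equation}
We use repeatedly that $(x+A_1)(y+A_0)=(y+A_1)(x+A_0)$ forces $x=y$ or $A_0=A_1$.\\

With $m=2$, we see that $e_2$ takes a constant value $\gamma>0$ on $Z$. Thus $Z$ is contained in the null set
$$ \Sigma=\{u\in\Omega:e_2=\gamma\}=\{u\in\Omega:\|u\|^2=1-2\gamma\}, $$
where $\|\cdot\|$ is the Euclidean norm. We claim that $Z=\Sigma$. The set $\Omega_-=\{u\in\Omega:\|u\|^2<1-2\gamma\}$ is convex. Since $u_n>\|u\|^2$ on $\Omega$, the norm increases strictly when $u$ moves straight towards the vertex $(0,\dots,0,1)$. This motion joins every point of $\Omega_+=\{u\in\Omega:\|u\|^2>1-2\gamma\}$ to the intersection of $\Omega$ with a small ball around the vertex, which is a convex subset of $\Omega_+$. Hence $\Omega_+$ is connected. The same motion and its reverse show that each point of $\Sigma$ is in the closure of both $\Omega_-$ and $\Omega_+$. If $Z\neq\Sigma$, the set $\Omega\setminus Z$ would therefore be connected, contrary to Lemma \ref{rays}.

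The coordinates of a point of $\Omega$ are distinct, so $(e_2,\dots,e_n)$ are local coordinates on $\Omega$. It follows that $(e_3,\dots,e_n)$ ranges over a non-empty open set as $u$ ranges over $Z$.\\

Let $n\geq4$. Take $m=4$ in \eqref{coef} and vary $e_4$ alone. This gives $b_4(\beta_0,u)=b_4(\beta_1,u)$ on $Z$. Comparing the coefficients of $e_3$ yields $\beta_0=\beta_1$, a contradiction.\\

Let $n=3$. Then $\gamma<1/3$, because the coordinates of $u$ are not all equal. Taking $m=3$ in \eqref{coef} and varying $e_3$ gives $b_3(\beta_0,u)=b_3(\beta_1,u)$, that is
$$ \beta_0+\beta_1=3-6\gamma. $$
Suppose that neither $\beta_j$ equals one. We can then divide \eqref{coef} with $m=4$ by $(\beta_0-1)(\beta_1-1)$, and varying $e_3$ gives $\beta_0+\beta_1=5-12\gamma$. Hence $\gamma=1/3$, a contradiction.

It remains to treat the case where one $\beta_j$ equals one and the other equals $2-6\gamma>0$. Both tail indices are then positive, so \eqref{cross} holds for all $s>0$. The Beta$(s,\beta_j+1)$ distribution concentrates at one as $s\to+\infty$. By \eqref{beta},
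$$ T_j(u,s)\sim(k_ju_3)^{-s}\,\frac{\Gamma(s)\Gamma(\beta_j+1)}{\Gamma(s+\beta_j+1)}\,h(u)^{\beta_j}, $$
where, for $u\in Z$,
$$ h(u)=\Big(1-\frac{u_1}{u_3}\Big)\Big(1-\frac{u_2}{u_3}\Big)=3-\frac2{u_3}+\frac\gamma{u_3^2}. $$
Equation \eqref{cross} now shows that $h^{\beta_1-\beta_0}$ is constant on $Z$. Thus $u_3$ takes at most two values on $Z$. Since $u_3$ and $e_2$ determine $u\in\Omega$, the set $Z$ is finite, which is again a contradiction. \qed

\begin{thebibliography}{99}

\bibitem{akp} M. Arendarczyk, T. J. Kozubowski and A. K. Panorska. A computational approach to confidence intervals and testing for generalized Pareto index using the Greenwood statistic. \emph{REVSTAT}, 21, 2023.

\bibitem{bp} R. E. Barlow and F. Proschan. Inequalities for linear combinations of order statistics from restricted families. \emph{Ann. Math. Statist.}, 37:1574--1592, 1966.

\bibitem{cox} D. R. Cox. Tests of separate families of hypotheses. \emph{Proc. Fourth Berkeley Symp.}, 1:105--123, 1961.

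\bibitem{fisher} R. A. Fisher. Tests of significance in harmonic analysis. \emph{Proc. Roy. Soc. London A}, 125:54--59, 1929.

\bibitem{kw} O. Krafft and H. Witting. Optimale Tests und ung\"unstigste Verteilungen. \emph{Z. Wahrsch. Verw. Gebiete}, 7:289--302, 1967.

\bibitem{lehmann52} E. L. Lehmann. On the existence of least favorable distributions. \emph{Ann. Math. Statist.}, 23:408--416, 1952.

\bibitem{lehmann06} E. L. Lehmann. On likelihood ratio tests. \emph{IMS Lecture Notes Monogr. Ser.}, 49:1--8, 2006.

\bibitem{lr} E. L. Lehmann and J. P. Romano. \emph{Testing Statistical Hypotheses}. Springer, third edition, 2005.

\bibitem{ls} E. L. Lehmann and C. Stein. Most powerful tests of composite hypotheses. I. Normal distributions. \emph{Ann. Math. Statist.}, 19:495--516, 1948.

\bibitem{luenberger} D. G. Luenberger. \emph{Optimization by Vector Space Methods}. Wiley, 1969.

\bibitem{mw} U. K. M\"uller and Y. Wang. Fixed-$k$ asymptotic inference about tail properties. \emph{J. Amer. Statist. Assoc.}, 112:1334--1343, 2017.

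\bibitem{neves} C. Neves, J. Picek and M. I. Fraga Alves. The contribution of the maximum to the sum of excesses for testing max-domains of attraction. \emph{J. Statist. Plann. Inference}, 136:1281--1301, 2006.

\bibitem{pace} L. Pace and A. Salvan. Best conditional tests for separate families of hypotheses. \emph{J. Roy. Statist. Soc. B}, 52:125--134, 1990.

\bibitem{rs} P. Rochet and I. Serra. The mean/max statistic in extreme value analysis. arXiv:1606.08974, 2016.

\bibitem{uthoff} V. A. Uthoff. An optimum test property of two well-known statistics. \emph{J. Amer. Statist. Assoc.}, 65:1597--1600, 1970.

\end{thebibliography}

\end{document}
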